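\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fr}{\mathbb{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\title{The Cost of Unknown Noise Variances in Supervised Integrated Factor Analysis of Weak Views}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Supervised integrated factor analysis (SIFA) splits the effect of covariates on multi-view data into a joint part and individual parts, and gives each view its own unknown noise variance. The model is identifiable whether the joint and individual loadings are orthogonal or only linearly independent. We show that the two cases are far apart when the views are weak. We study one joint factor, $r$ individual factors per view and linear covariate effects. Fix the factor strength and a sufficiently large sample size, and let the dimension $p$ of each view grow. With orthogonal loadings, the joint factor can be estimated uniformly consistently if and only if the number of views satisfies $K\gg p$. With loadings at an angle of at least $60$ degrees, the necessary and sufficient condition is $K\gg p^{2r+1}$. A factor $p^r$ of this gap is due to the unknown noise variances, and it remains if they are known to within order $1/p$. These statements follow from a minimax lower bound, whose constant depends only on $r$, that tracks both the loading angle and the uncertainty about the variances. For fixed sample size the bound is attained by explicit estimators. The main one eliminates the noise variance exactly, through an identity from classical invariant theory.
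\end{abstract}

\section{Introduction}
A main reason to analyze several data sets on the same subjects together is that a pattern too faint to be seen in one of them may be visible in the collection. Covariates complicate this. Sex, genotype or batch can act on a factor shared by all views, and also on factors that belong to single views. Both kinds of effect then recur in every view, and averaging over views does not separate them.

The SIFA model of \citet{li2017} describes this situation. Its joint and individual factors are regressed on common covariates, and each view has isotropic noise of unknown variance. Li and Jung prove that the model is identifiable under \emph{general conditions}, which ask the joint and individual loadings to be linearly independent. They also consider \emph{orthogonal conditions}, which simplify the computation and which they regard as reasonable in high dimension. When orthogonality is in doubt they recommend the general model. This raises the question whether their identifiability result can be strengthened to an accuracy guarantee comparable to the one available under orthogonality.

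In this paper, we show that for weak views it cannot, and we determine the gap. Consider $n$ samples and $K$ views of dimension $p\geq 2r+1$, with one joint factor, $r$ individual factors per view and linear covariate effects. All factors have variance of order $\lambda$ relative to the noise. Put $\eps=p/(n\lambda)^2$, and let $\delta$ bound the cosine of the angle between the joint loading and the individual loading space. For fixed $r$, and fixed $n$ exceeding the number of covariates by at least $2r+5$, the minimax squared error for the direction of the joint factor is of order
\begin{equation}\label{headline}
\min\Big\{1,\ \delta^2+\frac{\eps}{K},\ \frac{\eps^{2r+1}}{K}\Big\}.
\end{equation}
This holds when $\lambda(n+\log K)$ is at most a small multiple of $\sqrt p$, and $\delta\leq1/2$ is either zero or at least a large multiple of $p^{-1/2}$. The exponent $2r+1$ is tied to the noise variances. Under the same conditions we find the rate when the variances are known approximately, and it has a second plateau whose height is set by the error in the variances.

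The closest earlier work concerns the JIVE model of \citet{lock2013}, which has no covariates. \citet{yang2025} find that spectral estimators of the shared subspace have an error that does not vanish as $K$ grows, and ask whether other estimators can avoid it. \citet{lilyu2026} allow unequal noise levels and show that this error is governed by the loading angle; our $\delta$ is their measure of that angle. In both papers the non-vanishing lower bounds concern particular algorithms. The minimax lower bounds of \citet{yang2025} and \citet{song2026} apply to all estimators, and are of first or second order in the noise level, like the term $\eps/K$ in \eqref{headline}. These papers track the dependence on $n$, and their estimators start from spectral estimates in single views. We work where single views are too weak for that. To our knowledge, neither the exponent $2r+1$ nor the effect of unknown noise variances on the rate has been found before.

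Several ideas are borrowed. The view-specific parameters are incidental in the sense of \citet{neyman1948}. Lower bounds from priors with matching moments are standard \citep{cai2011,wu2020}. That the degree of the first informative invariant governs estimation at high noise is the theme of \citet{bandeira2020,bandeira2023}. \citet{onatski2013} show that an unknown noise variance removes the information in the trace when testing for a spike. Our bound on the lower tail of a likelihood ratio follows \citet{paouris2018}. The new steps are to locate the first informative degree when the trace is lost, to match all lower moments uniformly in $p$ and $\delta$, and to construct an estimator of that degree.

Section \ref{sec:frame} contains the model, the lower bound and the estimators. Section \ref{sec:ex} works out three examples, and Section \ref{sec:disc} lists what remains open. The two theorems are proved in the supplementary material.

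\section{Minimax Framework}\label{sec:frame}
We first define the parameter classes. We then state the lower bound and construct estimators that attain it.

\subsection{Model}
Let $X$ be a fixed $n\times q$ covariate matrix with $X^TX=nI_q$. Throughout, $q\geq1$, $r\geq1$, $K\geq2$ and $p\geq2r+1$. For $k=1,\ldots,K$ we observe the $n\times p$ matrix
\begin{equation}\label{model}
Y_k=uv_k^T+(XB_k+F_k)W_k^T+E_k,\qquad u=X\beta+f .
\end{equation}
The joint factor is $u\in\real^n$, with loading $v_k\in\real^p$. The individual factors are the $r$ columns of $XB_k+F_k$, with $p\times r$ loading matrix $W_k$. The entries of $f$ and $F_k$ are $\mathcal N(0,1)$, those of $E_k$ are $\mathcal N(0,\sigma_k^2)$, and all are independent. This is the linear SIFA model with ranks $r_0=1$ and $r_k=r$, after absorbing the factor variances into the loadings.

Let $P_k$ be the orthogonal projection onto $\col(W_k)$. For $\lambda>0$ and $0\leq\delta\leq1/2$, the class $\Theta(\delta)$ consists of the parameters that satisfy, for every $k$:
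\begin{itemize}
\item[C1.] $\|\beta\|\leq1$ and $\|B_k\|_\Fr\leq1$, where $\|\cdot\|_\Fr$ is the Frobenius norm;
\item[C2.] $\|v_k\|^2$ and the eigenvalues of $W_k^TW_k$ lie in $[\lambda,2\lambda]$;
\item[C3.] $\|P_kv_k\|\leq\delta\|v_k\|$;
\item[C4.] $1\leq\sigma_k^2\leq2$.
\end{itemize}
These imply the general conditions A1 and A2 of \citet{li2017}. Their orthogonal conditions say that all $\|v_k\|$ are equal (B1) and that $\delta=0$ (B2).

To describe views whose noise has been calibrated in advance, let $0\leq\rho\leq1$ and let $\Theta(\delta,\rho)$ be the subset of $\Theta(\delta)$ on which
\begin{itemize}
\item[C5.] $\sigma_k^2=1+\zeta_k\lambda/p$, with $0\leq\zeta_k\leq1$ and $K^{-1}\sum_k\zeta_k\leq\rho$.
\end{itemize}
The variances are known when $\rho=0$.

We estimate the direction of $u$ under the loss $\sin^2\angle(\widehat u,u)$, taken to be $1$ if $\widehat u=0$. We also consider $H=\|\beta\|^2/(1+\|\beta\|^2)$, the share of the joint variation explained by the covariates. Li and Jung use such shares to measure heritability.

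\subsection{Lower Bound}
Define
\begin{equation}\label{psi}
\eps=\frac{p}{(n\lambda)^2},\qquad
\psi(\delta,\rho)=\min\Big\{1,\ \delta^2+\frac{\eps}{K},\ \delta^2\rho^2+\frac{\eps^{r+1}}{K},\ \frac{\eps^{2r+1}}{K}\Big\}.
\end{equation}
For $\eps\geq1$, the quantity $\psi(\delta,1)$ equals \eqref{headline}.

\begin{thm}\label{thm:lower}
There is a constant $c>0$, depending only on $r$, with the following property. Suppose that $n\geq2$, that $\lambda(n+\log K)\leq c\sqrt p$, and that either $\delta=0$ or $1/(c\sqrt p)\leq\delta\leq1/2$. Then for every $\rho\in[0,1]$,
\[
\inf_{\widehat u}\sup_{\Theta(\delta,\rho)}\Ex\sin^2\angle(\widehat u,u)\geq c\,\psi(\delta,\rho),
\qquad
\inf_{\widehat H}\sup_{\Theta(\delta,\rho)}\Ex(\widehat H-H)^2\geq c\,\psi(\delta,\rho).
\]
In particular, both minimax risks over $\Theta(\delta)$ are at least $c\,\psi(\delta,1)$. The bounds hold even if the estimator is given $f$, all $\|v_k\|$ are equal, and each $W_k^TW_k$ has distinct eigenvalues.
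\end{thm}

Since $f$ may be revealed, the difficulty lies entirely in the covariate effect $\beta$. Since the norms may be equal, it is enough to relax B2 while keeping B1.

The exponent has a simple explanation. To isolate $\beta$, one must annihilate the $r$ individual directions of a view, and only polynomial statistics of low degree carry appreciable information. If $\sigma_k^2$ is known, the characteristic polynomial of $W_k^TW_k$ annihilates them at the cost of one degree each. Its coefficients involve $\tr(W_k^TW_k)$, which a change of order $\lambda/p$ in $\sigma_k^2$ conceals. The proof shows that without this trace each direction costs two degrees.

\subsection{Algorithm}\label{sec:alg}
Given $f$, the rows of $Y_k$ are independent with covariance $\Sigma_k=W_kW_k^T+\sigma_k^2I$. We look for a polynomial in $\Sigma_k$ that annihilates $W_k$ whatever the value of $\sigma_k^2$.

For a symmetric $p\times p$ matrix $A$, let $e_j(A)$ be the $j$th elementary symmetric function of its eigenvalues. Write $(p)_j=p(p-1)\cdots(p-j+1)$, and define
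\begin{align*}
N_j(A)&=\sum_{i=0}^j(-1)^ie_{j-i}(A)A^i,\\
T(A)&=\sum_{j=0}^{2r}(-1)^{j-r}\frac{(p)_r\,(p-1)_r}{(p)_{2r-j}\,(p-1)_j}\,e_{2r-j}(A)\,N_j(A).
\end{align*}
As $p\geq2r+1$, the coefficients are bounded in terms of $r$. The alternating sum is the classical construction of a transvectant \citep{olver1999}, applied to the determinant and the adjugate of $tI-A$.

\begin{prop}\label{prop:T}
Let $W$ be a $p\times r$ matrix of rank $r$, and let $P$ project onto $\col(W)$. For every real $t$,
\[
N_r(WW^T)=\det(W^TW)(I-P),\qquad T(WW^T+tI)=\det(W^TW)^2(I-P).
\]
\end{prop}
\begin{proof}
In an eigenbasis of $A$, the matrix $N_j(A)$ is diagonal. Its $i$th entry is the $j$th elementary symmetric function of the eigenvalues other than the $i$th. This gives the first identity, and shows that $e_j$ and $N_j$ vanish at $WW^T$ for $j>r$. Only the term $j=r$ of $T(WW^T)$ survives, which gives the second identity at $t=0$.

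Put $\bar e_j=e_j(A+tI)/(p)_j$ and $\bar N_j=N_j(A+tI)/(p-1)_j$, both zero for $j=-1$. Their derivatives in $t$ are $\bar e_{j-1}$ and $\bar N_{j-1}$. Hence the derivative of $\sum_{j=0}^{2r}(-1)^j\bar e_{2r-j}\bar N_j$ telescopes to zero, and $T(A+tI)=T(A)$.
\end{proof}

We use three filters $G_k$, indexed by the degree $d$ of the resulting estimator in $Y_kY_k^T$. The last column gives an estimate of $A$ from a vector $z_i$.
\begin{center}
\begin{tabular}{llll}
\toprule
$d$ & $G_k$ & $A$ & $\widehat A_i$\\
\midrule
$1$ & $I$ & &\\
$r+1$ & $N_r(A)$ & $\Sigma_k-I$ & $z_iz_i^T-I$\\
$2r+1$ & $T(A)$ & $\Sigma_k-(\tr\Sigma_k/p)I$ & $z_iz_i^T-(\|z_i\|^2/p)I$\\
\bottomrule
\end{tabular}
\end{center}
By Newton's identities, $G_k$ is a linear combination of terms $A^{j_0}\prod_{l\geq1}\tr(A^{j_l})$ with $\sum_{l\geq0}j_l=d-1$, with coefficients bounded in terms of $r$. When $d=2r+1$ we drop the terms containing $\tr A$, which is zero. Define $\widehat G_k$ by replacing the $d-1$ occurrences of $A$ in each term by $\widehat A_1,\ldots,\widehat A_{d-1}$. For example, $r=1$ and $d=3$ give
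\[
\widehat G_k=\{(p-1)\tr(\widehat A_1\widehat A_2)I-p\,\widehat A_1\widehat A_2\}/(p-2).
\]

Let $\Pi=I-XX^T/n$. Split the views into two groups, each of size at least $K/3$.
\begin{enumerate}
\item Let $\widehat w$ be a leading unit eigenvector of the sum of $\Pi Y_kY_k^T\Pi$ over the first group. Without using the second group, choose orthonormal vectors $w_0,\ldots,w_{d-1}$ orthogonal to $\widehat w$ and to $\col(X)$.
\item For each $k$ in the second group, put $y=Y_k^T\widehat w$ and $z_i=Y_k^Tw_i$, and compute
\begin{equation}\label{uk}
\widehat u_k=(I-\Pi)Y_k\widehat G_ky+(y^T\widehat G_ky-z_0^T\widehat G_kz_0)\,\widehat w .
\end{equation}
\item Let $\widehat u^{(d)}$ be the average of these vectors.
\end{enumerate}

\begin{thm}\label{thm:upper}
Suppose that $n-q\geq2r+5$ and $n\lambda\leq\sqrt p$. There is a constant $C$, depending only on $n$ and $r$, such that
\[
\Ex\sin^2\angle(\widehat u^{(d)},u)\leq C\times
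\begin{cases}
\delta^2+\eps/K, & d=1,\ \text{on }\Theta(\delta),\\
\delta^2\rho^2+\eps^{r+1}/K, & d=r+1,\ \text{on }\Theta(\delta,\rho),\\
\eps^{2r+1}/K, & d=2r+1,\ \text{on }\Theta(\delta).
\end{cases}
\]
If all $B_k=0$, the terms containing $\delta$ can be omitted.
\end{thm}

Under the conditions of both theorems, the minimax risk for $u$ is therefore of order $\psi(\delta,1)$ over $\Theta(\delta)$ and of order $\psi(\delta,\rho)$ over $\Theta(\delta,\rho)$. The constants depend only on $n$ and $r$.

{\em Remark: None of the three estimators uses $\lambda$, $\delta$ or $\rho$. These quantities are needed only to decide which of the three is best.}

\section{Examples}\label{sec:ex}
We use the high dimension, low sample size asymptotics of \citet{jung2009}. Fix $r$, $q$ and $n\geq q+2r+5$, and let $p\to\infty$. Every lower bound below is applied with $K$ at most polynomial in $p$, so the restriction on $\log K$ in Theorem \ref{thm:lower} is met.

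\medskip
{\noindent\bf Example 1 (number of views):}
Let $\lambda=p^\alpha$ with $0\leq\alpha<1/2$. The joint factor can be estimated uniformly consistently if and only if $K/p^{(1-2\alpha)d}\to\infty$, where $d$ is as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
Loadings & Individual covariate effects & Noise variances & $d$\\
\midrule
$\delta=0$ & allowed & unknown & $1$\\
$\delta=1/2$ & absent & unknown & $1$\\
$\delta=1/2$ & allowed & known & $r+1$\\
$\delta=1/2$ & allowed & unknown & $2r+1$\\
\bottomrule
\end{tabular}
\end{center}
For the second row, note that the proof of the lower bound $\min(1,\eps/K)$ uses $B_k=0$. The last row is SIFA under the general conditions. With $\alpha=0$ and $r=3$, the individual rank in the simulations of Li and Jung, the threshold moves from $p$ views to $p^7$ views.

\medskip
{\noindent\bf Example 2 (nearly orthogonal loadings):}
Independent random directions in $\real^p$ have cosines of order $p^{-1/2}$. Take $\lambda=1$ and $\delta=1/(c\sqrt p)$. The minimax risk over $\Theta(\delta)$ stays of order $1/p$ on the whole range $p^2\leq K\leq p^{2r+2}$. Under exact orthogonality it falls over that range from order $1/p$ to order $1/p^{2r+1}$. In the minimax sense, near orthogonality is thus a substitute for B2 only up to $K\asymp p^2$.

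\medskip
{\noindent\bf Example 3 (nearly calibrated noise):}
Take $\lambda=1$, $\delta=1/2$ and $\rho=1/p$, so that the variances are known up to an average error of $p^{-2}$. The risk begins to fall at $K\asymp p^{r+1}$, as if they were known exactly. It then stays of order $p^{-2}$ for $p^{r+3}\leq K\leq p^{2r+3}$, and falls again only after that.

\section{Discussion}\label{sec:disc}
The general conditions identify the SIFA model, but for weak views they do not give the accuracy of the orthogonal conditions, whatever fitting method is used. The full loss needs three features together: covariates that act on the individual factors, loadings that are not orthogonal, and unknown view-specific noise variances.

Several questions remain. First, the constant in Theorem \ref{thm:upper} depends on $n$, so we have not found the sharp dependence on a growing sample size. The theorems also say nothing about a few strong views, as in the three-tissue analysis of Li and Jung. Second, we have treated one joint factor and linear covariate effects, and the rate is not determined for $0<\delta<1/(c\sqrt p)$. Third, the general conditions allow $r+2\leq p\leq2r$, where the coefficients of $T$ are undefined. Finally, we do not know whether the maximum likelihood estimator attains the rate.

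\newpage
\appendix
\begin{center}{\Large\bf Supplementary Materials}\end{center}
\renewcommand\theequation{S.\arabic{equation}}
\setcounter{equation}{0}

\section{Lower Bound}
We construct two priors whose values of $\beta$ differ by $\Delta$ and whose invariant moments agree below weight $d$, for each $d\in\{1,r+1,2r+1\}$. We then show that one view carries information at most of order $\Delta^2\eps^{-d}$ about which prior was used. In this section all constants depend only on $r$.

\subsection{A Family of Views}\label{sec:family}
Let $\Omega$ be the set of $\eta=(\ell,b,a)\in(\real^r)^3$ with
\[
2>\ell_1>\cdots>\ell_r>1,\qquad 0\leq\tfrac{3r}{2}-\textstyle\sum_i\ell_i\leq1,\qquad\|b\|<\tfrac12,\qquad\|a\|<1.
\]
It has nonempty interior. Put $\zeta=3r/2-\sum_i\ell_i$ if $d=2r+1$, and $\zeta=0$ otherwise. Fix a point $\eta_*=(\ell_*,0,0)\in\Omega$ with $\sum_i\ell_{*i}=3r/2$.

Let $\mathbf e_0,\ldots,\mathbf e_r$ be orthonormal in $\real^p$. Sums over $i$ run from $1$ to $r$. For $0\leq\Delta\leq1/2$, put $a_0=(1-\delta^2\|a\|^2)^{1/2}$ and
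\begin{align*}
v&=a_0\mathbf e_0+\delta\textstyle\sum_ia_i\mathbf e_i, & W&=(\sqrt{\ell_1}\mathbf e_1,\ldots,\sqrt{\ell_r}\mathbf e_r),\\
m&=\Delta a_0\mathbf e_0+\textstyle\sum_ib_i\mathbf e_i, & D&=WW^T+(\zeta/p)I.
\end{align*}
Then $\|v\|=1$ and $m=\Delta v+W\gamma$, where $\gamma_i=(b_i-\Delta\delta a_i)/\sqrt{\ell_i}$ and $\|\gamma\|\leq1$. With a Haar distributed orthogonal matrix $O$, set
\[
\beta=(\tfrac12+\Delta,0,\ldots,0)^T,\quad v_k=\sqrt\lambda\,Ov,\quad W_k=\sqrt\lambda\,OW,\quad\sigma_k^2=1+\zeta\lambda/p.
\]
Let $B_k$ have first row $\gamma^T$ and all other rows zero. Conditions C1--C4 hold, $\|v_k\|^2=\lambda$, and $W_k^TW_k$ has distinct eigenvalues.

Let $x$ be the first column of $X$ and put $g=f+x/2$, so that $u=g+\Delta x$. Until Section \ref{sec:finish} we condition on a value of $f$ with $\|f\|\leq2\sqrt n$. The view is then distributed as $M+Z$, where
\begin{equation}\label{M}
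M=M_0O^T,\qquad M_0=\sqrt\lambda\,\big(gv^T+xm^T+FW^T+\sqrt{\zeta/p}\,Z'\big),
\end{equation}
and $F,Z,Z'$ are independent standard Gaussian matrices. The rows of $M_0$ are independent and Gaussian, with covariance $\lambda D$ and means linear in $(v,m)$.

\subsection{Matching the Moments}\label{sec:match}
In this subsection $d\in\{r+1,2r+1\}$ and $\delta>0$. Write $h=\Delta/\delta$ and $t=\zeta/p$. Consider the following invariants, with $t^0=1$:
\begin{align}
\delta^{-2}v^TD^jv&=\textstyle\sum_ia_i^2(\ell_i+t)^j+\delta^{-2}a_0^2t^j, && j\geq1,\label{i1}\\
\delta^{-1}v^TD^jm&=\textstyle\sum_ia_ib_i(\ell_i+t)^j+ha_0^2t^j, && j\geq0,\label{i2}\\
m^TD^jm&=\textstyle\sum_ib_i^2(\ell_i+t)^j+\delta^2h^2a_0^2t^j, && j\geq0,\label{i3}\\
\tr D^j&=\textstyle\sum_i(\ell_i+t)^j+(p-r)t^j, && j\geq1.\label{i4}
\end{align}
Give \eqref{i1}--\eqref{i3} weight $j+1$ and \eqref{i4} weight $j$. When $d=2r+1$ we have $\tr D=3r/2$, and we remove $\tr D$ from the list. Let $\cM$ be the finite set of formal monomials in the listed invariants of total weight at most $d-1$, including the monomial $1$. We write $\Psi(\eta;\Delta)$ for the value of $\Psi\in\cM$.

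As $\delta$, $h$ and $1/(p\delta^2)$ tend to zero, the listed invariants converge uniformly on $\Omega$ to
\begin{equation}\label{limits}
\textstyle\sum_ia_i^2\ell_i^j,\qquad\sum_ia_ib_i\ell_i^j,\qquad\sum_ib_i^2\ell_i^j,\qquad\sum_i\ell_i^j.
\end{equation}
Let $\Psi^\infty(\eta)$ be the corresponding limit of $\Psi$.

\begin{lem}\label{lem:indep}
The polynomials $\Psi^\infty$, $\Psi\in\cM$, are linearly independent.
\end{lem}
\begin{proof}
The sums in \eqref{limits} have the form $s_\mu=\sum_i\mu(\ell_i,b_i,a_i)$ for distinct monomials $\mu$. Call $s_\mu$ heavy if $\mu$ involves $\ell$. The other two sums, $s'=\sum_ia_ib_i$ and $s''=\sum_ib_i^2$, are called light.

A member of $\cM$ has at most $r$ heavy factors, and if it has exactly $r$ it has no light factor. For $d=r+1$ this holds because every factor has weight at least one. For $d=2r+1$ it holds because, with $\tr D$ removed, every heavy factor has weight at least two.

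A nontrivial linear relation would therefore read
\[
\sum_Jf_J(s',s'')\prod_{\mu\in J}s_\mu=0,
\]
where $J$ runs over multisets of at most $r$ heavy monomials, and the polynomial $f_J$ is constant if $|J|=r$. Let $l$ be the largest size of a $J$ with $f_J\neq0$. Keeping only the terms divisible by $\ell_1\cdots\ell_l$ gives
\[
\sum_{|J|=l}f_J(s',s'')\,m_J=0 .
\]
Here $m_J$ is the sum of the products obtained by assigning the $l$ members of $J$ bijectively to the indices $1,\ldots,l$. The $m_J$ are nonzero and share no monomials, so they are linearly independent. If $l=r$, this is a contradiction. If $l<r$, the $m_J$ do not involve $(a_r,b_r)$, and varying this pair moves $(s',s'')$ over a set with nonempty interior. The relation then holds with $s',s''$ replaced by indeterminates, and again all $f_J$ with $|J|=l$ vanish.
\end{proof}

\begin{lem}\label{lem:match}
There are a finite set $\cG\subset\Omega$ and constants $c_0\in(0,1/2]$ and $C$ with the following property. Suppose that $\delta$, $h$ and $1/(p\delta^2)$ are at most $c_0$, and let $\pi_0$ be a probability measure on $\Omega$. Then there are signed measures $\nu_1,\nu_2$ on $\cG$, of total variation at most $Ch$, such that the $(\ell,b)$-marginal of $\nu_1$ is zero and
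\begin{equation}\label{match}
\int\Psi(\eta;\Delta)\,d(\pi_0+\nu_1+\delta\nu_2)=\int\Psi(\eta;0)\,d\pi_0\qquad\text{for all }\Psi\in\cM.
\end{equation}
\end{lem}
\begin{proof}
By Lemma \ref{lem:indep}, the $\Psi^\infty$ are linearly independent on some finite subset of $\Omega$. Enlarge it to a product $\cG$ of a set of values of $(\ell,b)$ and a set of values of $a$ that contains $0$.

Let $\cM_1$ consist of the monomials with a factor \eqref{i1} or \eqref{i2}, and let $\cM_2$ consist of the others. For $\Psi\in\cM_1$, we have $\Psi(\eta;\Delta)-\Psi(\eta;0)=O(h)$, and $\Psi^\infty$ vanishes at $a=0$. For $\Psi\in\cM_2$, the same difference is $O(\delta^2h^2)$, and $\Psi(\eta;0)$ does not depend on $a$.

On pairs $(\nu_1,\nu_2)$ in which $\nu_1$ has zero marginal, consider the linear map with coordinates
\[
\int\Psi(\eta;\Delta)\,d(\nu_1+\delta\nu_2)\quad(\Psi\in\cM_1),\qquad
\frac1\delta\int\Psi(\eta;\Delta)\,d(\nu_1+\delta\nu_2)\quad(\Psi\in\cM_2).
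\]
In the second group $\int\Psi(\eta;0)\,d\nu_1=0$, so $\nu_1$ contributes $O(\delta h^2)$ times its total variation. Hence, as $\delta$, $h$ and $1/(p\delta^2)$ tend to zero, the map converges to the one with coordinates $\int\Psi^\infty d\nu_1$ for $\Psi\in\cM_1$ and $\int\Psi^\infty d\nu_2$ for $\Psi\in\cM_2$.

This limit is onto. For the second block this follows from linear independence on $\cG$. For the first, suppose a combination of the $\Psi^\infty$, $\Psi\in\cM_1$, integrates to zero against every admissible $\nu_1$. It then does not depend on $a$ on $\cG$. Since it vanishes at $a=0$, it vanishes on $\cG$ and is the trivial combination.

For small $c_0$ the map therefore has a right inverse of bounded norm. Equation \eqref{match} prescribes values of size $O(h)$ for all its coordinates, which proves the lemma.
\end{proof}

{\noindent\bf The priors:}
Let $\pi_0$ put mass $1-\kappa$ at $\eta_*$ and spread mass $\kappa$ uniformly over $\cG$. We take $\kappa=1$ for $d=r+1$, and $\kappa=\rho/100$ for $d=2r+1$. If $h$ is at most a small multiple of $\kappa$, then $\pi_1=\pi_0+\nu_1+\delta\nu_2$ is the mass $1-\kappa$ at $\eta_*$ plus a nonnegative measure on $\cG$. It has total mass one by \eqref{match} with $\Psi=1$. For $d=1$, where any $\delta\geq0$ is allowed, let both $\pi_0$ and $\pi_1$ be the point mass at $\eta_*$, with $\nu_1=\nu_2=0$. In that case $B_k=0$.

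Hypothesis $0$ uses $\eta\sim\pi_0$ and shift $0$. Hypothesis $1$ uses $\eta\sim\pi_1$ and shift $\Delta$. They are defined whenever $\Delta\leq\Delta_d$, where for a small constant $c_2$
\begin{equation}\label{range}
\Delta_1=1/2,\qquad\Delta_{r+1}=c_2\delta,\qquad\Delta_{2r+1}=c_2\delta\rho.
\end{equation}
Under both hypotheses $\Ex\zeta\leq\rho/100$.

\medskip
{\noindent\bf Equal moments:}
For $1\leq j<d$, the tensor $\Ex M^{\otimes2j}$ is the same under the two hypotheses. Indeed, averaging over $O$ projects the column indices of $\Ex M_0^{\otimes2j}$ onto the orthogonally invariant tensors. These are spanned by the pairings of the indices \citep{weyl1939}. Given $\eta$, the tensor $\Ex M^{\otimes2j}$ is thus a fixed linear function of expected products of $j$ inner products of rows of $M_0$. By Wick's formula, each such expectation is a polynomial of weight $j$ in the quantities $v^TD^lv$, $v^TD^lm$, $m^TD^lm$ and $\tr D^l$, with coefficients free of $\eta$ and $\Delta$. The quantities omitted from our list are constants, so this polynomial is a fixed linear combination of members of $\cM$. The claim follows from \eqref{match}. Odd moments vanish, because $O$ and $-O$ have the same law.

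\subsection{Information in One View}
Put $s=\eps^{-1/2}=n\lambda/\sqrt p$ and $R=c_1\sqrt p/\lambda$, where the small constant $c_1$ is chosen below. Let $\tau$ be the indicator of $\|F\|_\Fr^2\leq R$. We take the constant $c$ of Theorem \ref{thm:lower} small compared with $c_1$. Then $s\leq c\leq c_1$ and $R\geq(c_1/c)(n+\log K)$, so Chernoff's bound gives
\begin{equation}\label{trunc}
\Pr(\tau=0)\leq2^{nr/2}e^{-R/4}\leq1/(100K).
\end{equation}
Let $Q_0,Q_1$ be the laws of $M+Z$ given $\tau=1$ under the two hypotheses.

\begin{lem}\label{lem:chi}
For suitable $c_1$ and $c$, we have $\chi^2(Q_1\|Q_0)\leq C\Delta^2s^{2d}$.
\end{lem}
\begin{proof}
{\bf Size of the moments:}
Fix $W$ and $\zeta$, and let $(v,m)$ in \eqref{M} range over the ball of radius $3$ in $\real^{2p}$. For $\omega\in\{\tau,1-\tau\}$ and $j\geq1$, put
\[
S_j^\omega=\Ex[\omega M^{\otimes2j}]/\sqrt{(2j)!},
\]
and let $\bar S_j^\omega$ be the supremum of its Euclidean norm over this ball and over $\ell$.

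Let $(M',M_0',\omega')$ be an independent copy. Given $M_0$ and $M_0'$, a singular value decomposition of $M_0^TM_0'$ writes $\langle M,M'\rangle$ as a weighted sum of variables, each distributed as one coordinate of a uniform unit vector in $\real^p$. The weights are nonnegative and sum to at most $\|M_0\|_\Fr\|M_0'\|_\Fr$. The $2j$th moment of such a coordinate is $(2j-1)!!/\{p(p+2)\cdots(p+2j-2)\}\leq\min(1,2j/p)^j$. Since $\|S_j^\omega\|^2=\Ex[\omega\omega'\langle M,M'\rangle^{2j}]/(2j)!$, Minkowski's inequality gives
\begin{equation}\label{basic}
\|S_j^\omega\|\leq\big\{Cj^{-1}\min(1,2j/p)^{1/2}\big\}^j\,\Ex\big[\omega\|M_0\|_\Fr^{2j}\big].
\end{equation}

Now $\|M_0\|_\Fr^2\leq C\lambda(n+\|F\|_\Fr^2+\|Z'\|_\Fr^2/p)$, and a $\chi^2_N$ variable has $L^j$ norm at most $N+2j$. Therefore
\begin{equation}\label{high}
(\bar S_j^\tau)^{1/j}\leq\frac{C\lambda}{j}\min\Big(1,\frac{2j}p\Big)^{1/2}\Big\{n+\min(R,nr+2j)+\frac jp\Big\}\leq C_1\min(c_1,\sqrt j\,s),
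\end{equation}
where $C_1$ does not depend on $c_1$. Fix $c_1=1/(6C_1)$. For $j<d$, use $1-\tau\leq(\|F\|_\Fr^2/R)^{d-j}$ in \eqref{basic}. Since $n/R=s/c_1$, this gives
\begin{equation}\label{low}
\bar S_j^{1-\tau}\leq Cs^j(n/R)^{d-j}\leq Cs^d .
\end{equation}

{\bf Difference of the moments:}
The tensor $S_j^\omega$ is a polynomial of degree at most $2j$ in $(v,m)$. By Markov's inequality for polynomials, a polynomial of degree $2j$ bounded by one on $[-1,1]$ has derivative at most $4j^2$ there. Applying this along segments and to linear functionals, we see that $S_j^\omega$ is $4j^2\bar S_j^\omega$-Lipschitz on the ball of radius $2$. That ball contains all the pairs $(v,m)$ of Section \ref{sec:family}.

Write $S(\eta;\Delta)$ for $S_j^\omega$ at these pairs. Since $\nu_1$ has zero marginal, the difference of its averages under the two hypotheses is
\begin{align*}
U_j^\omega={}&\int\{S(\eta;\Delta)-S(\eta;0)\}\,d\pi_1\\
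&+\int\{S(\ell,b,a;0)-S(\ell,b,0;0)\}\,d\nu_1+\delta\int S(\eta;0)\,d\nu_2 .
\end{align*}
In the first integral only $m$ moves, by at most $\Delta$. In the second only $v$ moves, by at most $2\delta$. As $\delta h=\Delta$, we obtain
\begin{equation}\label{diff}
\|U_j^\omega\|\leq Cj^2\Delta\,\bar S_j^\omega .
\end{equation}
Moreover $U_j^\tau=-U_j^{1-\tau}$ for $j<d$, because the untruncated moments are equal.

{\bf Difference of the densities:}
The density of $Q_i$ with respect to the standard Gaussian measure $\mu$ on $\real^{n\times p}$ is
\[
L_i(y)=\Ex_i\big[\exp(\langle M,y\rangle-\|M\|_\Fr^2/2)\mid\tau=1\big].
\]
Its Hermite component of order $l$ is linear in $\Ex_i[M^{\otimes l}\mid\tau=1]$, with $L^2(\mu)$ norm equal to the norm of that tensor divided by $\sqrt{l!}$. The odd components vanish, and the expansion converges in $L^2(\mu)$ by \eqref{high}. A component of order $2j$ has $L^4$ norm at most $3^j$ times its $L^2$ norm, by hypercontractivity \citep[Chapter 5]{janson1997}. From \eqref{trunc} and \eqref{high}--\eqref{diff},
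\begin{equation}\label{L4}
\|L_1-L_0\|_4\leq2\sum_{j\geq1}3^j\|U_j^\tau\|
\leq C\Delta s^d+C\Delta\sum_{j\geq d}j^2(3C_1)^jc_1^{j-d}(\sqrt j\,s)^d\leq C\Delta s^d .
\end{equation}
In the same way \eqref{high} gives $\|L_0-1\|_2\leq Cs$, which is at most $1/4$ for small $c$.

{\bf Lower tail of the density:}
Let $\Phi$ be the standard normal distribution function. \citet{ehrhard1983} proved that for convex sets $A,B$ of positive measure and $0\leq\theta\leq1$,
\[
\Phi^{-1}\{\mu(\theta A+(1-\theta)B)\}\geq\theta\,\Phi^{-1}\{\mu(A)\}+(1-\theta)\,\Phi^{-1}\{\mu(B)\}.
\]
The function $\log L_0$ is finite and convex, so $z\mapsto\Phi^{-1}\{\mu(\log L_0\leq z)\}$ is concave. We have $\mu(L_0\leq2)\geq1/2$ because $L_0$ has mean one, and $\mu(L_0\leq1/2)\leq1/4$ by Chebyshev's inequality. Concavity then gives $\mu(\log L_0\leq-z)\leq\Phi(-c'z)$ for $z\geq\log2$, with an absolute constant $c'>0$. Hence $\|1/L_0\|_2\leq C$. By the Cauchy--Schwarz inequality and \eqref{L4},
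\[
\chi^2(Q_1\|Q_0)=\int\frac{(L_1-L_0)^2}{L_0}\,d\mu\leq\|L_1-L_0\|_4^2\,\|1/L_0\|_2\leq C\Delta^2s^{2d}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:finish}
\begin{proof}
If $\delta>c_0$, replace $\delta$ by $c_0$. This shrinks the class and changes $\psi$ by at most a constant factor. For small $c$ we then have $1/(p\delta^2)\leq c_0$ whenever $\delta>0$. If $\delta=0$ we use only $d=1$, and if $\rho=0$ we omit $d=2r+1$.

{\bf Indistinguishable priors:}
Fix $d$ and put $\Delta^2=c_3\min(\Delta_d^2,\eps^d/K)$, with $\Delta_d$ as in \eqref{range}. Under each hypothesis draw $(\eta,O)$ independently for the $K$ views, and condition on $K^{-1}\sum_k\zeta_k\leq\rho$. That event has probability at least $0.99$, since $\Ex\zeta\leq\rho/100$. The two resulting priors are supported on $\Theta(\delta,\rho)$ and do not depend on $f$.

Let $\|f\|\leq2\sqrt n$. For small $c_3$, Lemma \ref{lem:chi} gives
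\[
\chi^2(Q_1^{\otimes K}\|Q_0^{\otimes K})\leq\exp(CK\Delta^2\eps^{-d})-1\leq1/4,
\]
so these products are within $1/4$ in total variation. Removing the truncations adds at most $0.02$ by \eqref{trunc}. Conditioning the priors adds at most another $0.02$. Given $f$, the two laws of the data are therefore within $1/2$ in total variation.

{\bf Separated targets:}
Let $f_\perp$ be the component of $f$ orthogonal to $x$. The event $\{\|f\|\leq2\sqrt n,\ \|f_\perp\|\geq\sqrt n/2\}$ has positive probability for each $n\geq2$, and its probability tends to one. It is thus bounded below by an absolute constant. On this event the two values of $u$ satisfy
\[
\sin\angle(g,g+\Delta x)=\frac{\Delta\sqrt n\,\|f_\perp\|}{\|g\|\,\|g+\Delta x\|}\geq\frac\Delta{18}.
\]
The two values of $H$ differ by at least $\Delta/2$. The sine of the angle is a metric on lines. Le Cam's two-point bound, applied given $f$ and then integrated over $f$, shows that both minimax risks are at least a constant multiple of $\Delta^2$.

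{\bf Combining the three degrees:}
Both risks are now bounded below by a constant multiple of each of
\[
\psi_1=\min(1,\eps/K),\qquad\psi_2=\min(\delta^2,\eps^{r+1}/K),\qquad\psi_3=\min(\delta^2\rho^2,\eps^{2r+1}/K).
\]
It remains to check that $\psi\leq\psi_1+\psi_2+\psi_3$. This is clear if $\psi_1=1$ or $\psi_3=\eps^{2r+1}/K$. Otherwise $\psi_1=\eps/K$ and $\psi_3=\delta^2\rho^2$. Then either $\psi_1+\psi_2=\delta^2+\eps/K$ or $\psi_2+\psi_3=\delta^2\rho^2+\eps^{r+1}/K$, and both expressions appear in \eqref{psi}.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}
\begin{proof}
Constants now depend on $n$ and $r$. We condition on $f$ until the last step, and write $\lesssim$ for an inequality up to a factor $C(1+\|u\|)^C$. Note that $\eps\geq1$ and $p/\lambda^2=n^2\eps$.

{\bf Inner products:}
For fixed orthonormal $w,w'\in\real^n$, the vectors $z=Y_k^Tw$ and $z'=Y_k^Tw'$ are independent and Gaussian with covariance $\Sigma_k$. Their means have squared norm $\lesssim\lambda$. As $\lambda\leq\sqrt p$, both $\tr\Sigma_k^2$ and $\lambda\|\Sigma_k\|$ are at most $Cp$. It follows that
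\begin{equation}\label{inner}
|z^Tz'|+\big|\,\|z\|^2-p\sigma_k^2\big|\lesssim\sqrt p
\end{equation}
in $L^2$. By hypercontractivity, the same holds in $L^l$ for every fixed $l$.

{\bf The first group:}
The mean of $\Pi Y_kY_k^T\Pi$ is $\|v_k\|^2\,\Pi uu^T\Pi+(\tr\Sigma_k)\Pi$. The average of these means has leading eigenvector $\Pi u$, with eigengap at least $\lambda\|\Pi u\|^2$. By \eqref{inner} and independence, the sample average deviates from it by $\lesssim p/K$ in mean squared Frobenius norm. By the Davis--Kahan theorem \citep{yu2015}, $\sin\angle(\widehat w,\Pi u)$ is at most twice the norm of the deviation divided by the gap. With $\phi=\widehat w^Tu$ and $\xi=\|\Pi u-\phi\widehat w\|$, we get
\begin{equation}\label{pilot}
\Ex\xi^2\lesssim\frac{\eps}{K\|\Pi u\|^2}.
\end{equation}
In the next two steps we also condition on the first group. The numbers $\mu_i=w_i^Tu$ satisfy $|\mu_i|\leq\xi\leq\|u\|$.

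{\bf Bias:}
The quantities $(I-\Pi)Y_k$, $y$, $z_0,\ldots,z_{d-1}$ are independent. We have $\Ex y=\phi v_k$ and $\Ex z_i=\mu_iv_k$, and these vectors all have covariance $\Sigma_k$. With $\bar G_k=\Ex\widehat G_k$, equation \eqref{uk} gives
\[
\Ex\widehat u_k=(v_k^T\bar G_kv_k)\big\{\phi u-\phi(\Pi u-\phi\widehat w)-\mu_0^2\widehat w\big\}+\phi\,XB_kW_k^T\bar G_kv_k .
\]
On the classes in the theorem, the matrix $A$ of Section \ref{sec:alg} has nuclear norm at most $C\lambda$. The matrix $\Ex\widehat A_i-A$ has nuclear norm at most $C\lambda\xi^2$. Since $\widehat G_k$ is multilinear in the independent $\widehat A_i$, the operator norm of $\bar G_k-G_k$ is $\lesssim\lambda^{d-1}\xi$. Writing $\Gamma_k=v_k^TG_kv_k$, we obtain
\begin{equation}\label{bias}
\|\Ex\widehat u_k-\phi\Gamma_ku\|\lesssim\lambda^d\xi+\|B_kW_k^TG_kv_k\|.
\end{equation}

We claim that $\Gamma_k\geq\frac34\lambda^d$ and $\|W_k^TG_kv_k\|\leq C\lambda^d\alpha_k$, where $\alpha_k=\delta$, $\delta\zeta_k$ and $0$ for $d=1$, $r+1$ and $2r+1$ respectively. For $d=1$ this follows from C2 and C3. For $d=2r+1$, Proposition \ref{prop:T} gives $G_k=\det(W_k^TW_k)^2(I-P_k)$, and the claim follows in the same way. For $d=r+1$, consider
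\[
G_k-N_r(W_kW_k^T)=N_r\big(W_kW_k^T+(\zeta_k\lambda/p)I\big)-N_r(W_kW_k^T).
\]
By the description of $N_r$ in an eigenbasis, this matrix is positive semidefinite, commutes with $P_k$, and has norm at most $C\lambda^r\zeta_k$. The claim follows from the first identity of Proposition \ref{prop:T} and C3.

{\bf Variance:}
We show that $\Ex\|\widehat u_k\|^2\lesssim p^d$. All bounds in this step hold in every fixed $L^l$, so they can be multiplied by H\"older's inequality. In a suitable orthonormal basis, the nonzero coordinates of $\widehat u_k$ are $y^T\widehat G_ky-z_0^T\widehat G_kz_0$ and the numbers $y'^T\widehat G_ky$, where $y'$ is a column of $Y_k^TX/\sqrt n$. Write $\widehat A_i=z_iz_i^T-\theta_iI$ with $|\theta_i|\lesssim1$. Let $V_j$ be a product of $j$ distinct matrices $\widehat A_i$. Expanding $V_j$ and using \eqref{inner} gives three bounds.
\begin{itemize}
\item We have $|y'^TV_jy|\lesssim p^{(j+1)/2}$. Each term contains at most $j+1$ inner products, all between distinct vectors.
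\item We have $|y^TV_jy-z_0^TV_jz_0|\lesssim p^{(j+1)/2}$. For $j\geq1$, the only new terms are products of the $\theta_i$ with $\|y\|^2$ or $\|z_0\|^2$, and these are $\lesssim p$. For $j=0$, the two contributions $p\sigma_k^2$ cancel.
\item We have $|\tr V_j|\lesssim p^{j/2}$ for every trace that occurs. For $j\geq2$, a term with at least two factors $z_iz_i^T$ contains at most $j$ inner products of distinct vectors, and the other terms are $\lesssim p$. The case $j=1$ occurs only for $d=r+1$. There $|\,\|z_i\|^2-p|\lesssim\sqrt p$, because C5 gives $p(\sigma_k^2-1)\leq\lambda$.
\end{itemize}
Each term of $\widehat G_k$ has total degree $d-1$, so each coordinate of $\widehat u_k$ is $\lesssim p^{d/2}$.

{\bf Conclusion:}
Let $\Gamma\geq\frac34\lambda^d$ be the average of the $\Gamma_k$ over the second group. The average of the $\alpha_k$ over that group is at most $3\alpha$, where $\alpha=\delta$, $\delta\rho$ and $0$ in the three cases. If all $B_k=0$, the last term of \eqref{bias} vanishes and we may take $\alpha=0$. By \eqref{bias} and the independence of the views,
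\[
\Ex\|\widehat u^{(d)}-\phi\Gamma u\|^2\lesssim\lambda^{2d}\big(\xi^2+\alpha^2+\eps^d/K\big).
\]
If $\xi^2\leq\|\Pi u\|^2/2$, then $\phi^2\geq\|\Pi u\|^2/2$, and we use
\[
\sin^2\angle(\widehat u^{(d)},u)\leq\frac{\|\widehat u^{(d)}-\phi\Gamma u\|^2}{\phi^2\Gamma^2\|u\|^2}.
\]
Otherwise we bound the loss by $1\leq2\xi^2/\|\Pi u\|^2$. Averaging over the first group and using \eqref{pilot},
\[
\Ex\big[\sin^2\angle(\widehat u^{(d)},u)\mid f\big]\leq C(1+\|u\|)^C\,\|\Pi u\|^{-6}\big(\alpha^2+\eps^d/K\big).
\]
Finally, $\|u\|\leq\sqrt n+\|f\|$, and $\Pi u=\Pi f$ is standard Gaussian in dimension $n-q\geq7$. The factor in front therefore has expectation bounded in terms of $n$ and $r$.
\end{proof}

\end{document}
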